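\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink,noabbrev,capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\ALR}{ALR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tk}{Tk}

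\title{Polynomial Lists and Optimal Randomness\\ for Agnostic Replicable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a constant factor, the worst-case number of random bits needed for replicable agnostic learning. For classes of Littlestone dimension $d$ and excess error $\eps$, it is
\[
\Theta\bigl(d+\log(1/\eps)\bigr).
\]
The previous upper bound, due to Hopkins and Moran [ICML 2025], was $\operatorname{poly}(d)+O(v\log(1/\eps))$, where $v$ is the VC dimension. In terms of list replicability, we replace their list size $2^{\operatorname{poly}(d)}\eps^{-O(v)}$ by a fixed polynomial in $1/\eps$, $d$, and the dual Littlestone dimension. Our learner is proper. We also show that every infinite class needs lists of size $\Omega(1/\eps)$, and that some classes need $\Omega_d(\eps^{-2d/(d+1)})$.

The proof starts from an observation of Blondal, Hatami, Lalov, and Tretiak in the realizable setting: aggregating a robust subclass into a single hypothesis lowers the Littlestone dimension. We use it to prove a container lemma for sets of nearly optimal hypotheses. The containers let us fix most of the learner's randomness in advance with the Lov\'asz local lemma.
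\end{abstract}

\section{Introduction}

A learning algorithm is \emph{replicable} if two runs with independent samples and the same random seed are likely to return the same hypothesis~\cite{ILPS22}. Randomness is essential for this, and it is natural to ask how long the seed must be. The question has a combinatorial form. An algorithm is \emph{list replicable} if, for each distribution, it almost always answers from a short list of accurate hypotheses~\cite{DPVV23,CMY23}. Up to an additive constant, the number of random bits needed is the logarithm of the best list size~\cite{HM25}.

For realizable distributions, a class $\cH\subseteq\{\pm1\}^{\cX}$ admits bounded lists exactly when its Littlestone dimension $d$ is finite~\cite{ABLMM22,CMY23}. Blondal, Hatami, Lalov, and Tretiak~\cite{BHLT26} recently showed that lists of size $2^{O(d\log d)}$ suffice at every accuracy.

This paper concerns the \emph{agnostic} setting, where the distribution is arbitrary and the output must have loss within $\eps$ of the best concept in $\cH$. Let $\ALR_\eps(\cH)$ be the best list size for this task (\cref{def:alr}). Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY24} proved that $\ALR_\eps(\cH)$ is unbounded as $\eps\to0$ whenever $\cH$ is infinite, and asked what can be learned if the list may grow with $1/\eps$. Blondal, Gao, Hatami, and Hatami~\cite{BGHH25} and Hopkins and Moran~\cite{HM25} showed that the answer is again the classes of finite Littlestone dimension.

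These results leave the rate of growth open. The best upper bound we know of is that of Hopkins and Moran,
\[
\ALR_\eps(\cH)\le 2^{\operatorname{poly}(d)}\,\eps^{-O(v)},
\]
where $v$ is the VC dimension. The factor $\eps^{-O(v)}$ comes from the reduction to the realizable case, which tries every labeling of an unlabeled sample by $\cH$. A better realizable learner does not remove it. Must the exponent of $1/\eps$ grow with the dimension? Equivalently, does each halving of the excess error cost a number of random bits that grows with the dimension? We show that it does not.

\begin{theorem}[Informal version of \cref{thm:upper,thm:lower,thm:bits}]\label{thm:informal}
Every class $\cH$ over a countable domain with Littlestone dimension $d$ and dual Littlestone dimension $d^*$ satisfies
\[
\ALR_\eps(\cH)\le\operatorname{poly}(d,d^*,1/\eps)\le 2^{O(d)}\eps^{-O(1)},
\]
where all implied constants are absolute. In the worst case, $\Theta(d+\log(1/\eps))$ random bits are necessary and sufficient for replicable agnostic learning.
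\end{theorem}

We build on the main idea of~\cite{BHLT26}. They show that the standard optimal algorithm (SOA) hypotheses of irreducible subclasses of positive dimension form a class of smaller Littlestone dimension. A learner can therefore either choose among boundedly many hypotheses or move to a simpler class. In the agnostic setting, however, there can be $\eps^{-\Omega(d)}$ hypotheses to choose among, so this alternative alone does not improve the exponent.

Our new ingredient is a second use of the simpler class. When moving to it would increase the loss, all the competing hypotheses are far from it under one distribution. We show that every set with this property has a subset of size $O(dd^*/\eps)$ that confines the whole set to a finite container, whatever the distribution (\cref{lem:depth,lem:container}). This makes the choice among the competitors a locally finite problem, even for an infinite class.

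\subsection{Applications and related work}

\paragraph{Number of random bits.}
The bounds also apply class by class. For every infinite Littlestone class and all sufficiently small $\eps$, the number of random bits lies between two absolute constant multiples of $\log(1/\eps)$. Our learner can also serve as the input to the conversions in~\cite{HM25} from stable learners to private learners that use few random bits.

\paragraph{Realizable setting.}
We use the dimension drop of~\cite{BHLT26} in a form suited to agnostic loss, with majority votes of good sets~\cite{MS14,MM24} in place of SOA hypotheses. Moran and Yan~\cite{MY26} independently found a closely related ranking of hypotheses, showed that such majority votes increase the rank, and traded rank against loss to learn privately. That these votes preserve the dual dimension is shown in~\cite[Lemma 5.3]{MMM25}. Zhang~\cite{Z26} studies list replicability of finite sign matrices, including learners based on a fixed priority order.

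\paragraph{Other tools.}
Returning the first hypothesis, in a random order, whose loss is below a random threshold is the replicable learner for finite classes in~\cite{BGH23}. It rests on min-wise hashing~\cite{B97}. Replacing many seeds by a few fixed ones is the idea of Newman's theorem~\cite{N91}. Our rank on sets of hypotheses is a finitary form of the ranks used in model theory, and we borrow the words \emph{fingerprint} and \emph{container} from~\cite{BMS15,ST15}. The lower bounds use the topological method of~\cite{CCMY24}. Hatami and Lalov~\cite{HL26} removed one exponential from the classical bound on $d^*$ in terms of $d$. We prove the form of this that we need (\cref{lem:dual}), and claim no novelty for it.

\subsection{Paper organization}

\cref{sec:prelim} fixes notation, \cref{sec:results} states the results, and \cref{sec:overview} outlines the arguments. \cref{sec:upper,sec:lower,sec:bits} contain the proofs.

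\subsection{AI methodology}

An AI system chose the question, developed the proofs, and wrote this paper.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning setting.}
The domain $\cX$ is nonempty and countable, and $\cH\subseteq\{\pm1\}^{\cX}$ is nonempty. We write $\log$ for the binary logarithm. For a distribution $D$ on $\cX\times\{\pm1\}$ and a class $\cF$, put
\[
\loss_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y],\qquad \opt_D(\cF)=\inf_{f\in\cF}\loss_D(f),
\]
with $\opt_D(\varnothing)=\infty$. A hypothesis $h$ is \emph{$\eps$-optimal} if $\loss_D(h)\le\opt_D(\cH)+\eps$. We write $\loss_S$ for the empirical loss on a sample $S$. A learning rule is \emph{proper} if its outputs lie in $\cH$.

\paragraph{List replicability and random bits.}
In both definitions below, $D$ ranges over all distributions on $\cX\times\{\pm1\}$.

\begin{definition}[\cite{DPVV23,CMY23,CCMY24}]\label{def:alr}
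An \emph{$(\eps,L)$-list replicable agnostic learner} for $\cH$ provides, for each $\delta>0$, a possibly randomized rule $\cA$ and a sample size $n$ with the following property. For every $D$ there is a set $\Lambda_D$ of at most $L$ hypotheses, all $\eps$-optimal, such that $\Pr_{S\sim D^n}[\cA(S)\in\Lambda_D]\ge1-\delta$. The least such $L$ is $\ALR_\eps(\cH)$.
\end{definition}

\begin{definition}[\cite{ILPS22,DPVV23,HM25}]
A \emph{$\rho$-replicable agnostic learner with excess error $\eps$ and $b$ random bits} provides, for each $\delta>0$, a deterministic rule $\cA(S;\omega)$ and a sample size $n$ with the following property. For every $D$, if $S,S'\sim D^n$ and a uniform $\omega\in\{0,1\}^b$ are independent, then
\[
\Pr[\cA(S;\omega)\text{ is $\eps$-optimal}]\ge1-\delta,\qquad \Pr[\cA(S;\omega)=\cA(S';\omega)]\ge1-\rho.
\]
\end{definition}

\paragraph{Littlestone dimension and its dual.}
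Consider a complete binary tree with a point of $\cX$ at each internal node and the labels $\pm1$ on the two edges below it. A class $\cF$ \emph{shatters} the tree if, for every branch, some member of $\cF$ gives each point on the branch the label of the edge taken there. The Littlestone dimension $\ldim(\cF)$ is the largest depth of a shattered tree, with $\ldim(\varnothing)=-1$. It is at least the VC dimension. If a nonempty class of finite dimension is split by the label of one point, then at least one of the two parts has smaller dimension.

The dual dimension $\ldim^*(\cF)$ is the Littlestone dimension of the class of evaluation maps $f\mapsto f(x)$, $x\in\cX$, on the domain $\cF$.

\paragraph{Uniform convergence.}
A sample $S$ is \emph{$\xi$-accurate for $\cF$} if $|\loss_S(f)-\loss_D(f)|\le\xi$ for all $f\in\cF$. If $\cF$ has VC dimension at most $v$, where $v\ge1$, then a sample of size $O((v+\log(1/\delta))/\xi^2)$ is $\xi$-accurate with probability at least $1-\delta$~\cite{T94}. Applied to singletons, this shows that $O(\log(2/\delta)/\xi^2)$ draws from a countably supported distribution estimate all its point masses within $\xi$, with the same probability. By the Sauer--Shelah lemma, $\cF$ has at most $(s+1)^v$ restrictions to any $s$ points.

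\paragraph{Good sets.}
Let $0<\eta<1/2$. A finite nonempty set $G$ of hypotheses is \emph{$\eta$-good} if, at every point, at most $\eta|G|$ of its members disagree with the majority label. We denote its pointwise majority by $t_G$.

\begin{lemma}[\cite{MS14,MM24}]\label{lem:good}
Every finite nonempty class $B$ with $\ldim(B)\le d$ has an $\eta$-good subset of size at least $\eta^d|B|$.
\end{lemma}

\begin{proof}
If the current set is not good, some point splits it into two parts, each larger than an $\eta$ fraction. Keep a part of smaller Littlestone dimension. This can happen at most $d$ times.
\end{proof}

\section{Main results}\label{sec:results}

Throughout, $d$ and $d^*$ are positive integers and $0<\eps<1/2$.

\begin{theorem}\label{thm:upper}
Suppose $\ldim(\cH)\le d$ and $\ldim^*(\cH)\le d^*$. Then $\cH$ has a deterministic, proper $(\eps,L)$-list replicable agnostic learner with
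\[
L=O\!\left(\frac{(dd^*)^{15}}{\eps^{9}}\log^4\frac{dd^*}{\eps}\right)
\]
and sample complexity $(dd^*/\eps)^{O(1)}\log(2/\delta)$.
\end{theorem}

Polynomial growth in $1/\eps$ cannot be avoided, and the exponent cannot be taken below $2$.

\begin{theorem}\label{thm:lower}
The following lower bounds hold for all $0<\eps<1/2$.
\begin{enumerate}[label=(\roman*)]
\item Every infinite class $\cH$ has $\ALR_\eps(\cH)\ge1/(16\eps)$.
\item The class of hyperplanes in $d$-dimensional projective space over the algebraic closure of $\mathbb F_2$ has Littlestone dimension at most $d$ and $\ALR_\eps\ge2^{-d-4}\eps^{-2d/(d+1)}$.
\item The class of coordinate functions on $\{\pm1\}^{2^d}$ has Littlestone dimension at most $d$ and $\ALR_\eps\ge2^{d-1}$.
\end{enumerate}
\end{theorem}

Part (i) is a quantitative form of the impossibility theorem of~\cite{CCMY24}. Part (iii) is essentially their lower bound for finite classes, and is included for completeness.

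\begin{theorem}\label{thm:bits}
Every class with Littlestone dimension at most $d$ has, for each $\rho\in(0,1)$, a proper $\rho$-replicable agnostic learner with excess error $\eps$ that uses
\[
O\bigl(d+\log(1/\eps)+\log(1/\rho)\bigr)
\]
random bits. For $\rho=1/4$, some such class requires at least $\max\{d-1,\ \log(1/\eps)-4\}$ random bits.
\end{theorem}

\begin{remark}
The infimum of the exponents $c$ such that $\ALR_\eps(\cH)=O_{\cH}(\eps^{-c})$ for every Littlestone class lies in $[2,9]$. We do not determine it. Our learners are information-theoretic, and we make no claim about running time.
\end{remark}

\section{Technical overview}\label{sec:overview}

\paragraph{Proof of \cref{thm:upper}.}
We construct polynomially many deterministic rules such that, for each $D$, one of them usually returns one fixed nearly optimal hypothesis.

Let $\cH_0=\cH$, and let $\cH_{r+1}$ consist of the majority votes of the good subsets of $\cH_r$ with at least two members. As in~\cite{BHLT26}, the dimension drops at each step, so $\cH_{d+1}$ is empty. Given $D$, we climb this tower until the optimal loss first jumps by more than about $\gamma\approx\eps/d$. Suppose we stop at $\cH_r$. Then the nearly optimal members of $\cH_r$ are at distance at least $\gamma$ from all of $\cH_{r+1}$, under the marginal of $D$. We call a set with this property \emph{isolated}.

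Isolated sets are finite but can be large. For example, let $\cH$ consist of the sets of size at most $d$, and let $D$ be uniform on $s$ positive examples, with $s$ of order $1/\eps$. Then $\binom sd$ concepts tie for the optimum.

A shared random order breaks such ties: two sets with large overlap often have the same first element. For a small class, a union bound shows that a few fixed orders can replace the random one. For an infinite class the union bound fails. The local lemma does not apply directly either, because one hypothesis may compete with infinitely many others as $D$ varies.

We therefore order different objects. An isolated set cannot be built in more than $d^*/\gamma$ steps if each step offers many choices. Otherwise we could make each choice at random from a good set, whose majority lies in $\cH_{r+1}$. By isolation, some point would see more than $d^*$ of the chosen hypotheses deviate from their majorities. The dual dimension rules this out (\cref{lem:deviation}). It follows that every isolated set $B$ has a small subset $T$, a \emph{fingerprint}, that determines a finite set $C(T)\supseteq B$.

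We order the pairs $(T,g)$, where $T$ is a fingerprint of $B$ and $g\in B$. Such a pair only takes part in competitions inside $C(T)$. The dependencies are now bounded, and the local lemma supplies polynomially many orders that serve every distribution.

\paragraph{Proofs of \cref{thm:lower,thm:bits}.}
No hypothesis has loss below $1/2$ both on a distribution and on its copy with flipped labels. We construct high-dimensional spheres of distributions in which antipodal points have flipped labels and the optimal loss is always below $1/2-\eps$. The local Borsuk--Ulam theorem then forces a long list. The bounds on random bits follow from the conversions between lists and seeds, together with $d^*\le2^{O(d)}$.

\section{Proof of \cref{thm:upper}}\label{sec:upper}

Fix $\cH,d,d^*,\eps$ as in the theorem, and set
\begin{equation}\label{eq:params}
\gamma=\frac{\eps}{6(d+1)},\qquad
k=\left\lfloor\frac{d^*}{\gamma}\right\rfloor+1,\qquad
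\eta=\frac1{(d+2)(4k)^{d^*+1}},\qquad
M=2\eta^{-d}.
\end{equation}
Note that $\gamma k>d^*$ and that $M$ is an integer.

\subsection{A tower of majority votes}

Define $\cH_0=\cH$ and
\[
\cH_{r+1}=\{t_G:\ G\subseteq\cH_r\text{ is $\eta$-good and }|G|\ge2\}.
\]
Part (i) of the next lemma is the dimension drop of~\cite{BHLT26}, with the same proof.

\begin{lemma}\label{lem:tower}
The following hold for $0\le r\le d$.
\begin{enumerate}[label=(\roman*)]
\item $\ldim(\cH_r)\le d-r$, and $\cH_{d+1}=\varnothing$.
\item For each $g\in\cH_r$ there is a finitely supported distribution $\nu_g$ on $\cH$ such that $\Pr_{h\sim\nu_g}[h(x)\ne g(x)]\le r\eta$ for every $x$.
\item $\ldim^*(\cH_r)\le d^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ell=d-r$ and assume $\ldim(\cH_r)\le\ell$. Suppose that $\cH_{r+1}$ shatters a tree of depth $\ell$; for $\ell=0$ this just means that $\cH_{r+1}$ is nonempty. Consider a branch, realized by some $t_G$. Since $G$ has two distinct members, one of them disagrees with $t_G$ somewhere, so $\eta|G|\ge1$. The number of members of $G$ that agree with $t_G$ along the whole branch is therefore at least
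\[
(1-d\eta)|G|\ge2\eta|G|\ge2.
\]
Extend the branch by a point on which two of these members differ. Doing so for every branch gives a tree of depth $\ell+1$ shattered by $\cH_r$, a contradiction. Hence $\ldim(\cH_{r+1})\le\ell-1$.

(ii) For $r=0$ take a point mass. For $g=t_G\in\cH_{r+1}$, take the average of $\nu_f$ over $f\in G$. The probability of disagreement grows by at most $\eta$.

(iii) Suppose that a dual tree of depth $d^*+1$, with nodes labeled by members of $\cH_r$, is shattered. Choose one witnessing point for each of its $2^{d^*+1}$ branches. Since $2^{d^*+1}d\eta<1$, part (ii) lets us replace each node label by a member of $\cH$ that agrees with it on all these points. This contradicts $\ldim^*(\cH)\le d^*$.
\end{proof}

\subsection{Deviation lemma}

The next lemma turns a bound at each fixed point into a bound at all points at once.

\begin{lemma}[Deviation lemma]\label{lem:deviation}
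Let $\ldim^*(\cF)\le d^*$ and $0\le\beta<(4k)^{-(d^*+1)}$. Let $h_1,\dots,h_k$ be random members of $\cF$, taking finitely many values, and let $t_i\in\{\pm1\}^{\cX}$ be a function of $h_1,\dots,h_{i-1}$. Say that $x$ \emph{deviates at time $i$} if $h_i(x)\ne t_i(x)$, and suppose that
\[
\Pr[x\text{ deviates at time }i\mid h_1,\dots,h_{i-1}]\le\beta\qquad\text{for all $x$ and $i$.}
\]
Then, with positive probability, no point deviates more than $d^*$ times.
\end{lemma}

\begin{proof}
For $V\subseteq\cX$, let $\dim V$ be the Littlestone dimension of the evaluation maps of the points of $V$ on the domain $\cF$. We prove the following by induction on $\ell\ge-1$.

\begin{quote}
Condition on any values of $h_1,\dots,h_s$, and fix $V$ with $\dim V\le\ell$. The probability that some $x\in V$ deviates at least $\ell+1$ times after time $s$ is at most $(4k)^{\ell+1}\beta$.
\end{quote}

The lemma is the case $s=0$, $V=\cX$, $\ell=d^*$. For $\ell=-1$ the set $V$ is empty and the probability is zero.

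Let $\ell\ge0$. For $s<i\le k$ and $b\in\{\pm1\}$, put
\[
V_{i,b}=\{x\in V:t_i(x)=b\},\qquad V'_{i,b}=\{x\in V_{i,b}:h_i(x)=-b\}.
\]
Let $E_{i,b}$ be the event that some point of $V'_{i,b}$ deviates at least $\ell$ times after time $i$. If a point of $V$ deviates at least $\ell+1$ times after time $s$, then its first such deviation shows that some $E_{i,b}$ occurs.

Condition on $h_1,\dots,h_{i-1}$, which fixes $V_{i,b}$. We claim that $\dim V'_{i,b}\le\ell-1$ except with probability $2^\ell\beta$. This is clear if $\dim V_{i,b}<\ell$. Otherwise choose $V_0\subseteq V_{i,b}$ of size $2^\ell$ with $\dim V_0=\ell$. Except with probability $2^\ell\beta$, the hypothesis $h_i$ equals $b$ on all of $V_0$. In that case $\dim V'_{i,b}=\ell$ would give a shattered tree of depth $\ell+1$ with $h_i$ at the root, contrary to $\dim V\le\ell$. This proves the claim.

Now condition on $h_i$ as well and apply the induction hypothesis to $V'_{i,b}$. We obtain
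\[
\Pr[E_{i,b}]\le2^\ell\beta+(4k)^\ell\beta\le2(4k)^\ell\beta.
\]
A union bound over the at most $2k$ pairs $(i,b)$ completes the induction.
\end{proof}

A first consequence will make the learner proper.

\begin{lemma}\label{lem:proper}
For every $g\in\cH_r$ there are $g^{(1)},\dots,g^{(k)}\in\cH$ such that, for every $D$, some $a\in[k]$ satisfies $\loss_D(g^{(a)})\le\loss_D(g)+\gamma$.
\end{lemma}

\begin{proof}
Apply \cref{lem:deviation} to $k$ independent draws from $\nu_g$, with $\cF=\cH$, $t_i=g$, and $\beta=d\eta$. We obtain $k$ concepts, of which at most $d^*$ disagree with $g$ at any point. Under any marginal, one of them disagrees with $g$ with probability at most $d^*/k<\gamma$.
\end{proof}

We fix such a sequence for each $g$.

\subsection{Isolated sets and containers}

In this subsection and the next, fix $r\le d$ with $\cH_r\ne\varnothing$. All the objects defined here depend on $r$, and none depends on the unknown distribution.

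\begin{definition}
A set $B\subseteq\cH_r$ is \emph{isolated} if there is a distribution $\mu$ on $\cX$ such that
\[
\mu\{x:g(x)\ne f(x)\}\ge\gamma\qquad\text{for all }g\in B\text{ and }f\in\cH_{r+1}.
\]
\end{definition}

Subsets of isolated sets are isolated. Let $\cK_0$ be the family of isolated sets, and define
\[
\cK_{j+1}=\bigl\{B\in\cK_0:\ B\cup\{g\}\in\cK_j\text{ for at least $M$ hypotheses }g\in\cH_r\bigr\}.
\]
By induction, $\cK_0\supseteq\cK_1\supseteq\cdots$.

\begin{lemma}\label{lem:depth}
$\cK_k=\varnothing$.
\end{lemma}

\begin{proof}
Suppose $B_0\in\cK_k$. We construct random sets $B_i\in\cK_{k-i}$ for $i=1,\dots,k$. Given $B_{i-1}$, there are $M$ hypotheses $g$ with $B_{i-1}\cup\{g\}\in\cK_{k-i}$. By \cref{lem:good}, they contain an $\eta$-good set $G_i$ of size at least $\eta^dM=2$, which we choose by a fixed rule. Put $t_i=t_{G_i}\in\cH_{r+1}$, draw $h_i$ uniformly from $G_i$, and let $B_i=B_{i-1}\cup\{h_i\}$.

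By \cref{lem:tower}(iii), we may apply \cref{lem:deviation} with $\cF=\cH_r$ and $\beta=\eta$. Fix an outcome in which no point deviates more than $d^*$ times. The resulting set $B_k$ is isolated, say by $\mu$. Then
\[
d^*\ge\sum_{i=1}^k\mu\{x:h_i(x)\ne t_i(x)\}\ge\gamma k>d^*,
\]
a contradiction.
\end{proof}

For an isolated set $T$, let $\rk(T)\in\{0,\dots,k-1\}$ be the largest $j$ with $T\in\cK_j$. Its \emph{container} is
\[
C(T)=\{g\in\cH_r:\ T\cup\{g\}\in\cK_{\rk(T)}\}.
\]
The \emph{level} of an isolated set $B$ is
\[
\lambda(B)=\min\{\rk(T):\ T\subseteq B,\ |T|+\rk(T)\le k\}.
\]
The empty set is always eligible in this minimum. An eligible $T$ attaining the minimum is a \emph{fingerprint} of $B$. Finally, the set of \emph{tickets} of $B$ is
\[
\Tk(B)=\{(T,g):\ T\text{ is a fingerprint of }B,\ g\in B\}.
\]

\begin{lemma}[Container lemma]\label{lem:container}
Let $B\subseteq B'$ be nonempty isolated sets.
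\begin{enumerate}[label=(\roman*)]
\item Every fingerprint $T$ of $B$ satisfies $B\subseteq C(T)$ and $|C(T)|<M$.
\item $1\le|\Tk(B)|\le M^{k+1}$.
\item $\lambda(B)\ge\lambda(B')$. If equality holds, then $\Tk(B)\subseteq\Tk(B')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $T\notin\cK_{\rk(T)+1}$, we have $|C(T)|<M$. Let $g\in B$. The set $T\cup\{g\}$ is isolated, being a subset of $B$. If its rank were smaller than $\rk(T)$, it would be eligible in the definition of $\lambda(B)$, contrary to the minimality of $\rk(T)$. Hence $g\in C(T)$.

(ii) By (i), $|B|<M$. So $B$ has at most $(|B|+1)^k\le M^k$ subsets of size at most $k$, and at least one of them is a fingerprint.

(iii) A set that is eligible for $B$ is eligible for $B'$. This gives the inequality. When the levels are equal, it also shows that each fingerprint of $B$ is a fingerprint of $B'$.
\end{proof}

Call a pair $B\subseteq B'$ of nonempty isolated sets \emph{tight} if $\lambda(B)=\lambda(B')$ and $|\Tk(B')|\le2|\Tk(B)|$. Put
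\[
J=\bigl\lceil(k+1)^2\log M\bigr\rceil.
\]

\begin{lemma}\label{lem:chain}
In every chain $B_0\subseteq B_1\subseteq\dots\subseteq B_J$ of nonempty isolated sets, some pair $(B_{j-1},B_j)$ is tight.
\end{lemma}

\begin{proof}
The level is nonincreasing and takes at most $k$ values, so it changes in at most $k-1$ steps. While the level is constant, the number of tickets is nondecreasing and lies in $[1,M^{k+1}]$. It can therefore more than double in at most $(k+1)\log M$ steps per level. The number of steps that are not tight is at most $k-1+k(k+1)\log M<J$.
\end{proof}

\subsection{Fixing the orders}

Set $\xi=\gamma/(8J)$. Choose $n=O(d/\xi^2)$ so that, for every $D$ and every class of VC dimension at most $d$, a sample of size $n$ is $\xi$-accurate with probability at least $3/4$. It matters here that $J$ does not depend on $n$.

A subset of $\cH_r$ is \emph{empirical} if it has the form $\{g\in\cH_r:\loss_S(g)\le e/n\}$ for some sample $S$ of size $n$ and some $e\in\{0,\dots,n\}$. Put
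\[
W=(4M^{d^*})^n,\qquad m=\bigl\lceil\log(4M^{k+1}W^2)\bigr\rceil.
\]

We use the symmetric local lemma~\cite{AS16}. Suppose that each of finitely many events has probability at most $p$ and is determined by some subset of a family of independent variables. Suppose also that each event shares variables with at most $\Delta$ events, itself included. If $4p\Delta\le1$, then with positive probability none of the events occurs.

\begin{lemma}\label{lem:orders}
There are linear orders $\prec_1,\dots,\prec_m$ on the set of all tickets with the following property. For every tight pair $(B,B')$ of empirical sets, there is an $i$ such that the $\prec_i$-first element of $\Tk(B')$ belongs to $\Tk(B)$.
\end{lemma}

\begin{proof}
We first count the empirical sets inside a container $C$. Such a set is determined by $e$, the $n$ labels of the sample, and the restrictions to $C$ of the evaluation maps of the $n$ sample points. By \cref{lem:tower}(iii) and the Sauer--Shelah lemma, each point has at most $(|C|+1)^{d^*}\le M^{d^*}$ possible restrictions. Thus $C$ contains at most $(n+1)(2M^{d^*})^n\le W$ empirical sets.

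Now consider finitely many tight pairs of empirical sets. Give each ticket that occurs $m$ independent uniform priorities in $[0,1]$, and let $\prec_i$ sort the tickets by their $i$th priorities. A pair $(B,B')$ fails the required property with probability at most $2^{-m}$, since $\Tk(B)$ is at least half of $\Tk(B')$. This event depends only on the priorities of the tickets in $\Tk(B')$.

Suppose that the event for a pair $(B_1,B_1')$ involves a ticket $(T,g)\in\Tk(B')$. Then $T$ is a fingerprint of $B_1'$, so $B_1\subseteq B_1'\subseteq C(T)$ by \cref{lem:container}(i). There are at most $M^{k+1}$ choices of the ticket, and at most $W^2$ such pairs for each. The local lemma therefore applies with $p=2^{-m}$ and $\Delta=M^{k+1}W^2$. It gives orders that work for the finitely many pairs, and we extend them arbitrarily to all tickets.

Finally, the space of $m$-tuples of linear orders on the set of all tickets is compact in the product topology. Each pair imposes a closed condition, since it involves finitely many comparisons. Every finite collection of these conditions can be met, so all of them can be met at once.
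\end{proof}

\subsection{The learning rules}

For $r\in\{0,\dots,d\}$ with $\cH_r\neq\varnothing$ and $g\in\cH_r$, write
\[
\exc_S(g)=\loss_S(g)-\min_{f\in\cH_r}\loss_S(f).
\]
We define one deterministic rule for each $r\in\{0,\dots,d\}$, $j\in[J]$, $i\in[m]$, and $a\in[k]$. If $\cH_r$ is empty, the rule returns a fixed default concept of $\cH$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{The rule $\cA_{r,j,i,a}$.}
\begin{enumerate}
\item Given a sample $S$ of size $n$, form $B=\{g\in\cH_r:\exc_S(g)\le(8j-4)\xi\}$.
\item If $B$ is not isolated, return the default concept.
\item Otherwise let $(T,g)$ be the $\prec_i$-first ticket of $B$, and return $g^{(a)}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:rules}
For every $D$, one of these rules returns one fixed $(\eps/2)$-optimal concept with probability at least $3/4$.
\end{lemma}

\begin{proof}
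We choose the four indices in turn.

\paragraph{Choosing $r$.}
Let $r$ be the least index with $\opt_D(\cH_{r+1})>\opt_D(\cH_r)+3\gamma$. Since $\cH_{d+1}$ is empty, such an $r\le d$ exists. By minimality,
\begin{equation}\label{eq:climb}
\opt_D(\cH_r)\le\opt_D(\cH)+3d\gamma.
\end{equation}

\paragraph{Choosing $j$ and $i$.}
Fix a reference sample $S_0$ of size $n$ that is $\xi$-accurate for $\cH_r$. The sets
\[
B_j=\{g\in\cH_r:\exc_{S_0}(g)\le8j\xi\},\qquad 0\le j\le J,
\]
are nonempty and empirical, and they form a chain. Since $8J\xi=\gamma$, every $g\in B_J$ satisfies
\begin{equation}\label{eq:nearopt}
\loss_D(g)\le\opt_D(\cH_r)+\gamma+2\xi\le\opt_D(\cH_r)+2\gamma.
\end{equation}
Let $\mu$ be the marginal of $D$ on $\cX$. For $g\in B_J$ and $f\in\cH_{r+1}$, the choice of $r$ gives
\[
\mu\{x:g(x)\ne f(x)\}\ge\loss_D(f)-\loss_D(g)>\gamma.
\]
So $B_J$ and all its subsets are isolated. By \cref{lem:chain}, some pair $(B_{j-1},B_j)$ is tight. By \cref{lem:orders}, there is an $i$ such that the $\prec_i$-first ticket $(T,g)$ of $B_j$ belongs to $\Tk(B_{j-1})$.

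\paragraph{Choosing $a$.}
By \cref{lem:proper}, \eqref{eq:climb}, and \eqref{eq:nearopt}, some $a\in[k]$ satisfies
\[
\loss_D(g^{(a)})\le\opt_D(\cH)+3d\gamma+3\gamma=\opt_D(\cH)+\eps/2.
\]

\paragraph{Stability.}
With probability at least $3/4$, the input $S$ is $\xi$-accurate for $\cH_r$. Then $|\loss_S-\loss_{S_0}|\le2\xi$ on $\cH_r$, and hence $|\exc_S-\exc_{S_0}|\le4\xi$. The set $B$ formed by $\cA_{r,j,i,a}$ therefore satisfies
\[
B_{j-1}\subseteq B\subseteq B_j.
\]
In particular, $B$ is isolated. By \cref{lem:container}(iii), the three sets have the same level, and
\[
\Tk(B_{j-1})\subseteq\Tk(B)\subseteq\Tk(B_j).
\]
Thus $(T,g)$ is also the $\prec_i$-first ticket of $B$, and the rule returns $g^{(a)}$.
\end{proof}

\subsection{Finishing the proof}\label{sec:finish}

Let $L=(d+1)Jmk$ be the number of rules. Run all of them on the same $O(\log(2L/\delta))$ independent samples of size $n$. Also draw a validation sample $S'$ of size $O((d+\log(2/\delta))/\eps^2)$. With probability at least $1-\delta$, the sample $S'$ is $(\eps/8)$-accurate for $\cH$, and every output frequency of every rule is within $1/10$ of the corresponding probability. Assume that this event holds.

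Return a concept $h$, chosen by a fixed tie-breaking rule, that has frequency at least $5/8$ under some rule and satisfies
\[
\loss_{S'}(h)\le\min_{f\in\cH}\loss_{S'}(f)+3\eps/4.
\]
(If there is none, return the default concept.) The concept from \cref{lem:rules} passes both tests. Any concept that passes them is $\eps$-optimal and is returned by some rule with probability greater than $1/2$. Each rule has at most one such output. These concepts therefore form a list $\Lambda_D$ of size at most $L$.

It remains to estimate $L$. Write $u=dd^*$ and $z=\log(u/\eps)$. From \eqref{eq:params} we have $k=O(u/\eps)$ and $\log M=O(uz)$. Hence
\[
J=O(u^3\eps^{-2}z),\qquad n=O(d^3u^6\eps^{-6}z^2),\qquad m=O\bigl((k+nd^*)\log M\bigr)=O(d^3d^*u^7\eps^{-6}z^3).
\]
So $L=O(d^4d^*u^{11}\eps^{-9}z^4)=O(u^{15}\eps^{-9}z^4)$. The total number of examples is $(u/\eps)^{O(1)}\log(2/\delta)$. \qed

\section{Proof of \cref{thm:lower}}\label{sec:lower}

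\subsection{Spheres of distributions}

\begin{theorem}[Local Borsuk--Ulam~\cite{CCMY24}]\label{thm:lbu}
If finitely many open sets cover the sphere $\mathbb S^s$ and none contains a pair of antipodal points, then some point lies in at least $s/2+1$ of them.
\end{theorem}

\begin{lemma}\label{lem:sphere}
Let $X_0\subseteq\cX$ be finite, and let $(D_u)_{u\in\mathbb S^s}$ be a continuous family of distributions on $X_0\times\{\pm1\}$. Suppose that $D_{-u}$ is obtained from $D_u$ by flipping the label, and that $\opt_{D_u}(\cH)<1/2-\eps$ for all $u$. Then $\ALR_\eps(\cH)\ge s/2+1$.
\end{lemma}

\begin{proof}
Take an $(\eps,L)$-list replicable learner $\cA$ with $\delta<1/(L+1)$. For $f\in\{\pm1\}^{X_0}$, let $U_f$ be the set of $u$ for which, on samples from $D_u$, the output of $\cA$ restricts to $f$ with probability greater than $\delta$. This probability is continuous in $u$, so $U_f$ is open. The sets $U_f$ cover the sphere because $(1-\delta)/L>\delta$.

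If $u\in U_f$, then $f$ is the restriction of a member of $\Lambda_{D_u}$. Hence each point lies in at most $L$ sets, and $u\in U_f$ implies $\loss_{D_u}(f)<1/2$. Since $\loss_{D_{-u}}(f)=1-\loss_{D_u}(f)$, no $U_f$ contains an antipodal pair. Now apply \cref{thm:lbu}.
\end{proof}

For $b\in\R^{X_0}$, write $\langle b,h\rangle=\sum_{x\in X_0}b(x)h(x)$.

\begin{lemma}\label{lem:subspace}
Let $E\subseteq\R^{X_0}$ be a subspace of dimension $s\ge1$ such that $\max_{h\in\cH}\langle b,h\rangle>2\eps\|b\|_1$ for every nonzero $b\in E$. Then $\ALR_\eps(\cH)\ge(s+1)/2$.
\end{lemma}

\begin{proof}
For $b$ in the unit sphere of $E$, let $D_b$ give mass $|b(x)|/\|b\|_1$ to the example $(x,\operatorname{sign}b(x))$. Then $\loss_{D_b}(h)=1/2-\langle b,h\rangle/(2\|b\|_1)$. So \cref{lem:sphere} applies to a sphere of dimension $s-1$.
\end{proof}

\subsection{The three constructions}

\begin{proof}[Proof of \cref{thm:lower}]
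(i) Let $N=\lceil1/(4\eps)\rceil-1$. We may assume $\eps<1/16$, so that $N\ge4$.

Starting from $\cH$, repeatedly choose a point $x_i$ that splits the current infinite class. Keep an infinite part, and choose $h_i$ from the other part. The points $x_i$ are distinct, and $h_i(x_j)=-h_j(x_j)$ for $j<i$. By Ramsey's theorem, we may pass to a subsequence of length $N$ for which there are signs $\sigma,\tau$ with
\[
h_i(x_j)=-\sigma\quad(j<i),\qquad h_i(x_i)=\sigma,\qquad h_i(x_j)=\tau\quad(j>i).
\]
Let $w\in\R^N$ satisfy $w_1=0$ and $\sum_iw_i=0$, and put $w_{N+1}=0$. Define
\[
b(x_i)=\begin{cases}\sigma w_i/2&\text{if }\tau=-\sigma,\\ \sigma(w_i-w_{i+1})/2&\text{if }\tau=\sigma.\end{cases}
\]
In both cases $\sum_ib(x_i)=0$, and hence $\langle b,h_i\rangle=\sum_jb(x_j)(h_i(x_j)+\sigma)=w_i$. These vectors $b$ therefore form a space of dimension $N-2$. Moreover,
\[
\|b\|_1\le\|w\|_1\le2N\max_iw_i.
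\]
Since $1/(2N)>2\eps$, \cref{lem:subspace} gives $\ALR_\eps(\cH)\ge(N-1)/2\ge1/(8\eps)-1\ge1/(16\eps)$.

(ii) A hyperplane labels its own points $+1$ and all other points $-1$. Consider the online learner that predicts $+1$ exactly on the span of the positive examples seen so far. Each mistake increases the linear dimension of this span, which never exceeds $d$. So the Littlestone dimension is at most $d$.

Let $Q=(2\eps)^{-2/(d+1)}$. It suffices to prove $\ALR_\eps\ge2^{-d-2}Q^d$, and this is trivial if $Q\le2$. Otherwise choose a power of two $q\ge2$ with $Q/2\le q<Q$. Let $X_0$ be the set of points defined over $\mathbb F_q$, and put $N=|X_0|$, so that $q^d\le N\le2q^d$. Let $A$ be the $N\times N$ incidence matrix whose rows are the hyperplanes over $\mathbb F_q$ and whose columns are the points of $X_0$. Its column sums are equal, and
\[
A^{\mathsf T}A=q^{d-1}I+\frac{q^{d-1}-1}{q-1}\mathbf 1\mathbf 1^{\mathsf T}.
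\]
So $A$ maps the space of vectors with sum zero onto itself, and multiplies Euclidean norms there by $q^{(d-1)/2}$.

Consider the vectors $w=(y,-y)$ with $y\in\R^{\lfloor N/2\rfloor}$, padded by a zero if $N$ is odd, and let $b=A^{-1}w$. Then $b$ has sum zero, so $\langle b,h\rangle=2w_h$ for each hyperplane $h$ over $\mathbb F_q$. Also,
\[
\|b\|_1\le\sqrt N\,\|b\|_2=\sqrt N\,q^{-(d-1)/2}\|w\|_2\le Nq^{-(d-1)/2}\|w\|_\infty.
\]
The largest entry of $w$ is $\|w\|_\infty$. For $b\ne0$ we thus have
\[
\max_h\langle b,h\rangle\ge2\|w\|_\infty\ge q^{-(d+1)/2}\|b\|_1>2\eps\|b\|_1.
\]
\cref{lem:subspace} gives $\ALR_\eps\ge N/4\ge2^{-d-2}Q^d$.

(iii) Put $K=2^d$. The class has $K$ members, so its Littlestone dimension is at most $d$. Let $u$ range over the unit vectors of $\R^K$ with sum zero, which form a sphere of dimension $K-2$. Write $u_+$ and $u_-$ for the positive and negative parts of $u$, and set
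\[
\bar u=u_+/\|u_+\|_\infty-u_-/\|u_-\|_\infty.
\]
The map $u\mapsto\bar u$ is continuous and odd, and some coordinate of $\bar u$ equals $1$. Let $D_u$ be the law of $(yz,y)$, where $y$ is a uniform sign and, independently, $z\in\{\pm1\}^K$ has independent coordinates with means $\bar u_i$. Then $\opt_{D_u}(\cH)=0$, and flipping the label turns $D_u$ into $D_{-u}$. \cref{lem:sphere} gives $\ALR_\eps\ge K/2$.
\end{proof}

\section{Proof of \cref{thm:bits}}\label{sec:bits}

\subsection{The dual dimension}

See~\cite{HL26} for a study of this duality. The averaging below is modeled on martingale arguments from Banach space theory~\cite{P75}.

\begin{lemma}\label{lem:dual}
If $\ldim(\cH)\le d$, then $\ldim^*(\cH)<2^{48d}$.
\end{lemma}

\begin{proof}
Put $s=48d$ and $N=2^s$, and suppose that a dual tree of depth $N$ is shattered. Then there are concepts $h_{\tau_{<i}}$ and points $x_\tau$, for $\tau\in\{\pm1\}^N$, such that $h_{\tau_{<i}}(x_\tau)=\tau_i$. Choose $\tau$ uniformly, and for $i,j\in[N]$ set
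\[
f_i=\tau_ih_{\tau_{<i}},\qquad y_j=x_{(\tau_1,\dots,\tau_j,1,\dots,1)}.
\]
If $i\le j$, then $f_i(y_j)=1$. If $i>j$, then $\tau_i$ is independent of $h_{\tau_{<i}}(y_j)$, so $\E f_i(y_j)=0$.

Choose $I\in[N]$ uniformly and independently of $\tau$, and locate it by binary search with queries ``is $I\le j_t$?''. Record the answers as $\sigma_t=1$ for yes and $\sigma_t=-1$ for no. The signs $\sigma_1,\dots,\sigma_s$ are independent and uniform, and $j_t$ depends only on $\sigma_{<t}$. Averaging first over $\tau$ gives
\[
\E\sum_{t=1}^s\sigma_tf_I(y_{j_t})=\E\,|\{t:\sigma_t=1\}|=s/2.
\]

Now fix $\tau$. By~\cite{BPS09}, there are $P\le\sum_{i\le d}\binom si\le(es/d)^d$ deterministic online predictors, which see only the points, such that on any sequence of $s$ points each $h\in\cH$ agrees throughout with one of them. For each predictor, the sum over $t$ of $\sigma_t$ times its prediction at $y_{j_t}$ is a simple random walk of length $s$. The expected maximum of the absolute values of $P$ such walks is at most $\sqrt{2s\ln(2P)}$. Since $f_I$ or $-f_I$ lies in $\cH$, we get $s/2\le\sqrt{2s\ln(2P)}$. Thus
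\[
48d\le8\ln2+8d\ln(48e)<45d,
\]
a contradiction.
\end{proof}

\subsection{Between lists and seeds}

The two conversions below are standard~\cite{HM25}. We give them in the form we need.

\begin{proof}[Proof of \cref{thm:bits}]
By \cref{thm:upper,lem:dual}, there is a deterministic proper $(\eps,L)$-list replicable learner with $\log L=O(d+\log(1/\eps))$. Run it with failure probability $1/(8L)$, and let $p(h)$ be the probability that it returns $h$. Some $h$ has $p(h)\ge7/(8L)$, and every $h$ with $p(h)>1/(8L)$ belongs to the list.

Put $b=\lceil\log(2L/\rho)\rceil$, and read the seed as an integer $0\le\omega<2^b$. By repeated runs, compute estimates $\widehat p$ that are uniformly within $\zeta=2^{-b}/(10L)$ of $p$, except with probability $\min\{\delta,\rho/4\}$. Return the first concept, in a fixed linear order of $\cH$, with
\[
\widehat p(h)\ge\theta_\omega\coloneqq\frac{1+\omega2^{-b}}{4L},
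\]
or a default concept if there is none. When the estimates are correct, such a concept exists and belongs to the list, so it is $\eps$-optimal.

Consecutive thresholds are more than $2\zeta$ apart. Hence at most $L$ seeds give a threshold within $\zeta$ of $p(h)$ for some $h$ in the list. For every other seed, any two runs with correct estimates return the same concept. Two runs therefore differ with probability at most $L2^{-b}+2(\rho/4)\le\rho$. This proves the upper bound.

Conversely, take a $1/4$-replicable learner with $b$ random bits and failure probability less than $2^{-b-1}$, and view it as $2^b$ deterministic rules. For each $D$, one of these rules has collision probability at least $3/4$, and so has an output of probability at least $3/4$. Any output that has probability greater than $1/2$ under some rule is $\eps$-optimal. The frequency test of \cref{sec:finish}, without validation, now gives $\ALR_\eps(\cH)\le2^b$. Apply \cref{thm:lower}(iii), and apply \cref{thm:lower}(i) to the singletons on $\mathbb N$, which have Littlestone dimension $1$. These two classes require $b\ge d-1$ and $b\ge\log(1/\eps)-4$, respectively.
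\end{proof}

\begin{thebibliography}{ABLMM22}
\small

\bibitem[ABLMM22]{ABLMM22}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{J. ACM}, 69(4), 2022.

\bibitem[AS16]{AS16}
N.~Alon and J.~Spencer. \emph{The Probabilistic Method}, 4th edition, Chapter 5. Wiley, 2016.

\bibitem[BMS15]{BMS15}
J.~Balogh, R.~Morris, and W.~Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28, 2015.

\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[BGHH25]{BGHH25}
A.~Blondal, S.~Gao, H.~Hatami, and P.~Hatami. Stability and list-replicability for agnostic learners. In \emph{COLT}, 2025.

\bibitem[BHLT26]{BHLT26}
A.~Blondal, P.~Hatami, C.~Lalov, and S.~Tretiak. Near-optimal list replicability from Littlestone dimension. arXiv preprint, October 2026.

\bibitem[Bro97]{B97}
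A.~Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[BGH+23]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[CCMY24]{CCMY24}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.

\bibitem[CMY23]{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[DPVV23]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[HL26]{HL26}
P.~Hatami and C.~Lalov. Littlestone dimension and its dual. arXiv:2611.26721, 2026.

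\bibitem[HM25]{HM25}
M.~Hopkins and S.~Moran. The role of randomness in stability. In \emph{ICML}, 2025.

\bibitem[ILPS22]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[MMM25]{MMM25}
M.~Malliaris, O.~Medrano Mart\'in del Campo, and S.~Moran. Epsilon-saturation for stable graphs and Littlestone classes. arXiv:2508.21807, 2025.

\bibitem[MM24]{MM24}
M.~Malliaris and S.~Moran. Model theory and agnostic online learning via excellent sets. \emph{Trans. Amer. Math. Soc.}, 377(11), 2024.

\bibitem[MS14]{MS14}
M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.}, 366(3), 2014.

\bibitem[MY26]{MY26}
S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[New91]{N91}
I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39(2), 1991.

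\bibitem[Pis75]{P75}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.

\bibitem[ST15]{ST15}
D.~Saxton and A.~Thomason. Hypergraph containers. \emph{Invent. Math.}, 201, 2015.

\bibitem[Tal94]{T94}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22(1), 1994.

\bibitem[Zha26]{Z26}
G.~Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
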